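# The Maxwell law is least favourable: exact inference from the maximum of the empirical process and its location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferger showed that the Smirnov statistic, standardized at its maximizing point, has a Maxwell limit if $F=F_0$. We prove that this case is extremal. For every sample size and every $F\le F_0$, a positive maximum, given its location, is stochastically largest when $F=F_0$. Moreover, a continuity-corrected likelihood ratio at that location is stochastically smaller than $\chi^2_3$. This leads to closed-form confidence sets for a maximizing point, among them one for the best threshold classifier. They are valid for all distributions and all sample sizes, without sample splitting, resampling or an iterated logarithm. Their size adapts to the unknown rate of convergence, and in classification it is optimal up to a constant at every monotone regression function. The iterated logarithm also disappears for arbitrary index sets. For Gaussian processes we find the least favourable critical value up to an additive constant.

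## 1. Introduction

Consider independent real random variables $X_1,\dots,X_n$ with an arbitrary common distribution function $F$ and empirical distribution function $F_n$. For a continuous distribution function $F_0$ let $M_n=\sup_x\{F_n(x)-F_0(x)\}$ be the Smirnov statistic, and let $\tau_n$ be its smallest maximizing point. If one divides by the null standard deviation and then takes the supremum, the result grows like $\sqrt{2\log\log n}$ under $F=F_0$ (Jaeschke, 1979). Ferger (2022) reverses these two steps and studies
$$W_n^*=\frac{M_n}{\sqrt{F_0(\tau_n)(1-F_0(\tau_n))}} .$$
For $F=F_0$ he finds the exact distribution of $W_n^*$. Building on Ferger (2018), he also shows that $\sqrt n\,W_n^*$ converges to the Maxwell law $\chi_3$.

We ask what happens under the composite hypothesis $F\le F_0$. For $M_n$ the answer is immediate, because lowering $F$ lowers the statistic. But lowering $F$ also moves $\tau_n$, possibly to a place where the variance is tiny.

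**Example 1.** Let $F_0$ be uniform on $[0,1]$, and let $F(x)=\min\{x,1/(10n)\}$ on $[0,1)$ and $F(1)=1$. With probability at least $1-e^{-1/10}>0.095$ some observation is at most $1/(10n)$. In that event $\sqrt n\,W_n^*\ge0.9/\sqrt{0.1}>2.84$, whereas the 5% Maxwell critical value is $2.795$.

This Poisson effect turns out to be the only obstruction, and a likelihood ratio removes it. For $0<q<p<1$ put
$$K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
Put $K(p,q)=0$ if $p\le q$, and $K(p,q)=\infty$ if $q\le0$ and $q<p$. We show that for **every** $n$, **every** $F\le F_0$ and all $z\ge0$,
$$\mathbb P\Big(2nK\big(F_n(\tau_n)-\tfrac2n,\,F_0(\tau_n)\big)>z^2\;\Big|\;\tau_n\Big)\le\mathbb P(\chi_3^2>z^2).\tag{1.1}$$
The law $\chi^2_3$ cannot be improved, since it is the limit law when $F=F_0$.

The composite hypothesis matters well beyond goodness of fit. A point $\theta$ maximizes a criterion function exactly when all increments of that function from $\theta$ are nonpositive. A test that is valid under every nonpositive drift therefore gives a confidence set for the maximizing point, with no assumption on the criterion.

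**Example 2.** Let $(X_i,Y_i)$ be i.i.d. with $Y_i=\pm1$, and consider the classifiers that predict $+1$ to the left of a threshold. Let $m_n(\theta)$ be the number of training errors of the threshold $\theta$, minus that of the empirically best threshold. Let $V_n(\theta)$ be the number of observations between the two thresholds. By Theorem 3.1 the set
$$\{\theta:\ m_n(\theta)(m_n(\theta)-2)\le2V_n(\theta)\log(2/\alpha)\}$$
covers any given optimal threshold with probability at least $1-\alpha$. This holds for every $n$ and every law of $(X,Y)$.

Inference on maximizing points has a long history. The difficulty is that the rate of convergence depends on the unknown criterion. It is $n^{-1}$ at a kink and $n^{-1/3}$ at a smooth peak (Kim and Pollard, 1990), and on a plateau there is no convergence. The pivots of Banerjee and Wellner (2001), Banerjee and McKeague (2007) and Deng, Han and Zhang (2021) are asymptotic and presuppose a local expansion of the criterion. So does the bootstrap of Cattaneo, Jansson and Nagasawa (2020). Exact sets are known in parametric change-point models (Worsley, 1986) and in the correctly specified maximum score model (Rosen and Ura, 2019).

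Without a model, one may use simultaneous bands, such as those based on Berk and Jones (1979) or Dümbgen and Wellner (2023). These pay an iterated logarithm at small scales. Alternatively one may split the sample. The work closest to ours is that of Takatsu and Kuchibhotla (2025); see also Kim and Ramdas (2025). They compute a pilot estimate from one part of the data and compare each candidate with it on the other part, which gives honest, rate-adaptive sets. Our sets have the same form, but we show that on the line the split is unnecessary. The pilot may be the exact maximizer for the same data, provided that the normal quantile is replaced by a Maxwell or Rayleigh quantile. Conditioning on the winner also occurs in Andrews, Kitagawa and McCloskey (2024), where the target is the mean at the selected point.

The idea of the proof is as follows. The unobservable centred process $F_n-F$ lies above $F_n-F_0$. On the time scale of $F$, it is at or above the level $M_n$ for the first time at some $s$ and for the last time at some $t$, where $s\le F_0(\tau_n)\le t$. Outside $[s,t]$ the drift plays no role. Given the increments on $[s,t]$, the level $m=\sqrt nM_n$ is thus weighted only by two first-passage densities, approximately
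$$m\,e^{-m^2/(2s)}\cdot m\,e^{-m^2/(2(1-t))}.$$
This is a Maxwell density with scale at most $\sqrt{F_0(\tau_n)(1-F_0(\tau_n))}$. For $s=t$ one recovers the classical decomposition of a bridge at its maximum (see Pitman and Yor, 1996).

Section 2 carries out this idea exactly for finite $n$. Section 3 treats observations with responses, and Section 4 arbitrary index sets. Section 5 determines the size of the confidence sets. Four lemmas are proved in the appendix.

## 2. Exact and asymptotic least favourable distributions

Let $E_n$ be the empirical distribution function of $n$ independent uniform variables. Let $J\subseteq[-\infty,\infty]$, and let $u:J\to[0,1]$ and $g:J\to\mathbb R$ be Borel functions with $u\le g$. They need not be monotone. Put
$$M_n=\sup_{x\in J}\{E_n(u(x))-g(x)\}.$$
We assume that on $\{M_n>0\}$ there is a smallest maximizing point $\tau_n$, and that it is measurable. On this event define
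$$R=nE_n(u(\tau_n)),\qquad Q=g(\tau_n),\qquad L_n=2nK\big((R-2)/n,\,Q\big),$$
so that $M_n=R/n-Q$. On $\{M_n\le0\}$ put $L_n=0$. By the quantile transformation, the setting of (1.1) is the case $u=F$, $g=F_0$.

Define $f_1\equiv1$ and $f_{k+1}(a)=\int_0^{a\wedge k}f_k(v)\,dv$. For $0<q<1$ let $\pi_n(\cdot,q)$ be the probability distribution
$$\pi_n(k,q)\ \propto\ f_k(nq)\,\frac{(k-nq)(n-nq)^{n-k}}{(n-k)!},\qquad nq<k\le n .$$

**Theorem 2.1.** *For all $n$ and $k$, almost surely on $\{M_n>0\}$,*
$$\mathbb P(R\ge k\mid\tau_n,\ M_n>0)\le\sum_{i\ge k}\pi_n(i,Q).$$
*Equality holds if $u=g$ is a continuous distribution function.*

Thus the conditional $p$-value $\sum_{i\ge R}\pi_n(i,Q)$, computed under $F=F_0$, is valid for all $F\le F_0$. The study of $(R,\tau_n)$ under $F=F_0$ goes back to Birnbaum and Pyke (1958).

*Proof.* We rescale so that the sample points $U_1,\dots,U_n$ are uniform on $(0,n)$. Put
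$$N(v)=\#\{i:U_i\le v\},\qquad B(v)=N(v)-v,\qquad \Delta(x)=N(nu(x))-ng(x).$$
Then $\Delta(x)\le B(nu(x))$. Suppose that $m:=nM_n=\sup\Delta>0$, and write $a=nQ$, so that $R=a+m$.

Let $s$ and $t$ be the smallest and the largest point of the compact set $\{B\ge m\}$. Then $s$ is a sample point and $B(t)=m$. Every maximizing point $x$ of $\Delta$ has $nu(x)\in[s,t]$. Since $nu(\tau_n)\le a<n$, we also have $B(a)\ge R-a=m$. Hence
$$0<s\le a\le t<n.\tag{2.1}$$
We call $\{i:s\le U_i\le t\}$ the *core*.

*Step 1: the core determines the location.* Fix a nonempty $I\subseteq\{1,\dots,n\}$, and let $N_I$ be the counting function of $(U_i)_{i\in I}$. The quantities
$$s_I=\min_{i\in I}U_i,\qquad\mu=\sup\{N_I(nu(x))-ng(x):nu(x)\ge s_I\},\qquad t_I=|I|-\mu,\qquad y=s_I+\mu$$
depend on $(U_i)_{i\in I}$ only. Let $j$ be the number of sample points below $s_I$. We claim that $M_n>0$ with core $I$ if and only if

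1. $0<y\le1$ and $\max_{i\in I}U_i\le t_I<n$;
2. no $U_i$ with $i\notin I$ lies in $[s_I,t_I]$;
3. $B<j+\mu$ on $[0,s_I)\cup(t_I,n]$.

We also claim that in this case $m=j+\mu$, $s=s_I$ and $t=t_I$.

Suppose first that $I$ is the core, so that $s=s_I$. We have $N=j+N_I$ on $[s,t]$ and $N\ge j+N_I$ on $(t,n]$. Hence $m=j+\mu$. Now $B(t)=m$ gives $t=t_I$, and $B(s-)<m\le B(s)$ gives $0<y\le1$. Conditions 1–3 follow.

Conversely, assume 1–3. Conditions 2 and 3 give $\Delta\le j+\mu$ everywhere, while $N\ge j+N_I$ on $[s_I,n]$ gives $\sup\Delta\ge j+\mu$. Thus $m=j+\mu>B(0)=0$. Finally $B(s_I)=m+1-y\ge m$ and $B(t_I)=m$, so $I$ is the core. This proves the claim.

When $I$ is the core, the maximizing points of $\Delta$ are the $x$ with $nu(x)\in[s_I,t_I]$ at which the supremum defining $\mu$ is attained. Therefore $\tau_n$ and $a$ are functions of $(U_i)_{i\in I}$.

*Step 2: the law of the height.* Let $\Pi$ be a Poisson process of rate one, and put
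$$\ell_s(y,m)=\mathbb P\big(y+\Pi(v)-v>0\ \text{for all }v\le s,\ \ y+\Pi(s)-s=m\big).\tag{2.2}$$
Condition on values $(U_i)_{i\in I}$ that satisfy condition 1, and write $s=s_I$, $t=t_I$. Suppose that $j$ of the other points fall in $(0,s)$ and the remaining $l$ in $(t,n)$. With $m=j+\mu>0$ we have $l=n-t-m$.

On the left,
$$m-B(s-v)=y+\#\{i:s-v<U_i<s\}-v .$$
So condition 3 holds on $[0,s)$ with probability $\ell_s(y,m)e^sj!/s^j$.

On the right we use the ballot theorem (Takács, 1967). It says that for $l$ independent uniform points in an interval of length $b>l$, every initial segment contains fewer points than its length with probability $1-l/b$. So condition 3 holds on $(t,n]$ with probability $m/(n-t)$.

Multiply these two probabilities by the multinomial probability of $(j,l)$. Given the core and its points, $m$ then has weights proportional to
$$\ell_s(y,m)\,d_{n-t}(m),\qquad m\in(\mathbb Z-a)\cap(0,\infty),\tag{2.3}$$
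where $d_b(m)=m\,b^{b-m}/(b-m)!$ for $m\le b$ and $d_b(m)=0$ for $m>b$.

*Step 3: comparison.* The number $f_k(a)$ is the volume of $\{0<v_1<\dots<v_{k-1}<a:\ v_i<i\text{ for all }i\}$. Hence $\ell_a(1,k-a)=e^{-a}f_k(a)$ for $k>a$, and
$$\pi_n(a+m,Q)\ \propto\ \ell_a(1,m)\,d_{n-a}(m).\tag{2.4}$$
We have $y\in(0,1]$ and $y=s+m-j\in s-a+\mathbb Z$. By Lemma A.1, the ratio $\ell_s(y,m)/\ell_a(1,m)$ is therefore nonincreasing in $m$. Next,
$$\frac{d_b(m+1)}{d_b(m)}=\frac{m+1}{m}\Big(1-\frac mb\Big)$$
increases with $b$, and $n-t\le n-a$ by (2.1). So $d_{n-t}(m)/d_{n-a}(m)$ is nonincreasing as well.

Thus (2.3) is smaller than (2.4) in likelihood ratio order, and hence stochastically. Averaging over the core, given $\tau_n$, proves the inequality. If $u=g$ is a continuous distribution function, then $m=\max B$ is almost surely attained only once. Then $s=a=t$ and $y=1$, which gives equality. ∎

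**Theorem 2.2.** *For all $n$ and $z\ge0$,*
$$\mathbb P(L_n>z^2\mid\tau_n,\ M_n>0)\le\mathbb P(\chi_3^2>z^2).$$
*If $u=g$ is a continuous distribution function, then $L_n$ converges in distribution to $\chi_3^2$.*

*Proof.* By Lemma A.2, $\pi_n(\cdot,q)$ is smaller in likelihood ratio order than the law with weights
$$(k-nq)^2\binom nkq^k(1-q)^{n-k},\qquad nq<k\le n.\tag{2.5}$$
The inequality now follows from Theorem 2.1 and Lemma A.3.

For $u=g$, Ferger (2022, Theorem 2.2 and its proof) shows that $(\sqrt nM_n,Q)$ converges in distribution, that the limit of $Q$ is uniform, and that $nM_n^2/(Q(1-Q))$ converges to $\chi_3^2$. By Taylor's formula, $L_n$ differs from the last statistic by $o_{\mathbb P}(1)$. ∎

This proves (1.1). Now let $F$ be arbitrary, let $J$ be a compact interval in $[-\infty,\infty]$, and let $G:J\to\mathbb R$ be any continuous function. Let $\tau_n$ be the smallest maximizing point of $F_n-G$ on $J$. For $\theta\in J$ put $L_n(\theta)=2nK(p-2/n,q)$, where
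$$p=F_n(\tau_n)-F_n(\theta)+1_{\{\tau_n<\theta\}},\qquad q=G(\tau_n)-G(\theta)+1_{\{\tau_n<\theta\}}.$$

**Corollary 2.3.** *Let $\mathbb P(\chi_3^2>z^2)=\alpha$. Let $M=\max_J(F-G)$, and let $\theta$ be any point at which this maximum is attained. Given $\tau_n$, each of the events*
$$2nK\big(F_n(\tau_n)-\tfrac2n,\ G(\tau_n)+M\big)\le z^2\qquad\text{and}\qquad L_n(\theta)\le z^2$$
*has probability at least $1-\alpha$.*

The first event yields a lower confidence bound for the maximum, and the second a confidence set for its location.

*Proof.* For the first event apply Theorem 2.2 with $u=F$ and $g=G+M$. For the second take
$$u(x)=F(x)-F(\theta)+1_{\{x<\theta\}},\qquad g(x)=G(x)-G(\theta)+1_{\{x<\theta\}}.$$
Then $u\le g$, because $\theta$ is a maximizing point. Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform on $(0,1)$, and form $E_n$ from the uniform variables $U_i-F(\theta)$ modulo 1. Then $E_n(u(x))=F_n(x)-F_n(\theta)+1_{\{x<\theta\}}$. So $E_n\circ u-g$ and $F_n-G$ have the same maximizing points, and $L_n=L_n(\theta)$. ∎

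## 3. Confidence sets for an optimal threshold

Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$, where $|Y|\le1$. Nothing else is assumed. For $x\in[-\infty,\infty]$ put
$$D(x)=\mathbb E[Y1_{\{X\le x\}}],\qquad S_n(x)=\sum_{i=1}^nY_i1_{\{X_i\le x\}},$$
and let $\tau_n$ be the smallest maximizing point of $S_n$. Define
$$m_n(\theta)=S_n(\tau_n)-S_n(\theta),\qquad V_n(\theta)=\sum_{i=1}^nY_i^2\,1_{\{\theta\wedge\tau_n<X_i\le\theta\vee\tau_n\}}.$$
In Example 2 the error probability of the threshold $x$ is $\mathbb P(Y=1)-D(x)$. General responses cover unequal misclassification costs and threshold rules for assigning a treatment.

**Theorem 3.1.** *Let $\theta$ be any maximizing point of $D$, and let $z\ge0$.*

*(a) If $Y\in\{-1,0,1\}$, then for every $n$,*
$$\mathbb P\big(m_n(\theta)(m_n(\theta)-2)>z^2V_n(\theta)\big)\le2e^{-z^2/2}.$$

*(b) There is an absolute constant $C$ such that for every $n$ and $\kappa\ge1$,*
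$$\mathbb P\big(m_n(\theta)>z\sqrt{V_n(\theta)}+\kappa\big)\le2e^{-z^2/2}+C\kappa^{-1/5}.$$

If $\kappa\to\infty$, however slowly, then (b) gives asymptotic coverage uniformly over all laws with $|Y|\le1$.

*Proof.* It suffices to treat $\theta=-\infty$, that is $D\le0$, and to obtain the bounds without the factor 2. Indeed, the cases $\tau_n>\theta$ and $\tau_n<\theta$ are then covered by the samples
$$(X_i,\ Y_i1_{\{X_i>\theta\}})\qquad\text{and}\qquad(-X_i,\ -Y_i1_{\{X_i\le\theta\}}).$$
Both have a nonpositive criterion. In the respective case the maximum is $m_n(\theta)$, and the sum of squares up to the first maximizing point is at most $V_n(\theta)$. So let $D\le0$, $m=\max S_n$ and $V=V_n(-\infty)$.

*Step 1: a centred walk above $S_n$.* Put $\Lambda^\pm(x)=\mathbb E[Y^\pm1_{\{X\le x\}}]$, so that $\Lambda^+\le\Lambda^-$. Let $\zeta_i$ be further independent uniform variables. For $Y_i\neq0$ let $\Lambda_i$ be $\Lambda^+$ or $\Lambda^-$ according to the sign of $Y_i$, and define
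$$U_i=(1-\zeta_i)\Lambda_i(X_i-)+\zeta_i\Lambda_i(X_i).$$
For $Y_i=0$ put $U_i=\infty$; such observations are omitted from the sums below.

This is the distributional transform (Rüschendorf, 2009) under the measures $Y^\pm d\mathbb P$. Hence $\mathbb E[Y_i^\pm;U_i\in dv]=dv$ on $(0,\Lambda^\pm(\infty))$. It follows that $U_i$ has no finite atoms and that
$$\mathbb E[Y_i\mid U_i]=0\quad\text{on }\{U_i<\Lambda^+(\infty)\}.$$
The functions $\Lambda^\pm$ have only countably many levels of constancy. So almost surely, for all $x$, we have $X_i\le x$ if and only if $U_i\le\Lambda_i(x)$. Consequently
$$S_n(x)=\sum_iY_i1_{\{U_i\le\Lambda_i(x)\}}\le\sum_iY_i1_{\{U_i\le\Lambda^+(x)\}}.\tag{3.1}$$

*Step 2: decomposition.* Condition on all $U_i$ and renumber them in increasing order. The $Y_i$ remain independent. Put $\Sigma_j=Y_1+\dots+Y_j$. If $m>0$, then by (3.1) there is a first index $k^*$ with $\Sigma_{k^*}\ge m$, and $U_{k^*}\le\Lambda^+(\tau_n)\le\Lambda^-(\tau_n)$. Thus $X_i\le\tau_n$ for $i\le k^*$, and
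$$V\ge Y_1^2+\dots+Y_{k^*}^2.\tag{3.2}$$

Fix $k$ with $U_k<\Lambda^+(\infty)$ and put
$$y=\max\Big\{\sum_{i\ge k}Y_i1_{\{U_i\le\Lambda_i(x)\}}:\ \Lambda^+(x)\ge U_k\Big\}.$$
This is a function of $Y_k,\dots,Y_n$. On $\{\Lambda^+\ge U_k\}$ the maximum of $S_n$ is $\Sigma_{k-1}+y$, and elsewhere $S_n\le\max_{0\le j<k}\Sigma_j$. Hence the event $\{m>0,\ k^*=k\}$ occurs exactly when
$$\max_{0\le j<k}\Sigma_j<\Sigma_{k-1}+y\le\Sigma_k,$$
and then $m=\Sigma_{k-1}+y$. Equivalently, $0<y\le Y_k$ and the walk $Z_j=y+Y_{k-1}+\dots+Y_{k-j}$ is positive for all $j\le k-1$.

Given this event and $Y_k,\dots,Y_n$, the maximum $m=Z_{k-1}$ is therefore the endpoint of a centred walk that starts in $(0,1]$ and is conditioned to stay positive. Part (b) follows from (3.2) and Lemma A.4.

*Step 3: proof of (a).* Here $y=1$, the steps are fair signs, and $V\ge k$. Let $p_i$ be the probability that $k-1$ fair signs sum to $i$. By reflection, the walk stays positive and ends at $j$ with probability $p_{j-1}-p_{j+1}$. Let $j_0\in\{1,2\}$ have the parity of $k$. For $j\le k$ of the same parity, the conditional probability of $\{m\ge j\}$ is
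$$\frac{p_{j-1}}{p_{j_0-1}}=\prod_{i=j_0,\,j_0+2,\dots,\,j-2}\frac{k-i}{k+i}\le\exp\Big(-\frac{j(j-2)}{2k}\Big),$$
because $(k-i)/(k+i)\le e^{-2i/k}$. Now take the smallest such $j$ with $j(j-2)>z^2k$. ∎

## 4. Arbitrary index sets

The exact constants above depend on the order of the real line. The absence of the iterated logarithm does not: at its maximizing point, a process with nonpositive mean is controlled by the complexity of a single scale. In the next theorem $\tau$ is a maximizing point of a process $S$, assumed to exist, and $Z=S(\tau)^+/\sigma(\tau)$. A supremum over the empty set is zero.

**Theorem 4.1.** *(a) Let $W$ be a centred Gaussian process on a finite set, with standard deviations $\sigma(t)>0$. Put*
$$w=\sup_{r>0}\frac1r\,\mathbb E\max_{\sigma(t)\le r}W(t)^+ .$$
*For $S=W-b$ with any function $b\ge0$ and for all $x>0$,*
$$\mathbb P(Z>w+x)\le3e^{-x^2/18}.$$
*For a suitable $b$ with values in $\{0,\infty\}$ one also has $\mathbb P(Z<w-x)\le e^{-x^2/2}$.*

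*(b) Let the $X_i$ be i.i.d. in any measurable space, and let $\mathcal H$ be a countable class of functions with $|h|\le1$ and $\mathbb Eh(X_1)\le0$. Put $S(h)=\sum_ih(X_i)$ and $\sigma(h)^2=1\vee n\mathbb Eh(X_1)^2$. With independent fair signs $\varepsilon_i$, let*
$$w=\sup_{r\ge1}\frac2r\,\mathbb E\sup_{\sigma(h)\le r}\Big|\sum_i\varepsilon_ih(X_i)\Big| .$$
*Then $\mathbb P(Z>w+x)\le C(1+w)/x^2$ for all $x>0$, with an absolute constant $C$.*

For Brownian motion on any grid, $w\le\sqrt{2/\pi}$, although $\max W/\sigma$ is not bounded in probability over all grids. In (b) one may take for $h$ the loss of an optimal rule minus the loss of a competitor. Then $\tau$ is the empirical risk minimizer, and no margin condition is needed.

*Proof.* For $r>0$ put
$$\Phi_r=\sup_t\frac{S(t)^+}{\sigma(t)\vee r},\qquad\Psi_r=\sup_{\sigma(t)\le r}\frac{S(t)^+}{r}.$$
If $\sigma(\tau)\ge r$, then $Z\le\Phi_r$. If $\sigma(\tau)<r$, then $\Phi_r=\Psi_r$. Moreover $\mathbb E\Psi_r\le w$, in case (b) by symmetrization.

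The function $r\mapsto\mathbb E\Phi_r$ is continuous and tends to zero at infinity. If its value at $r=\inf\sigma$ is at most $w+2x/3$, we choose this $r$, for which always $Z\le\Phi_r$. Otherwise we choose $r$ with $\mathbb E\Phi_r=w+2x/3$. In both cases
$$\{Z>w+x\}\subseteq\{|\Phi_r-\mathbb E\Phi_r|\ge x/3\}\cup\{\Psi_r-\mathbb E\Psi_r\ge x/3\}.\tag{4.1}$$
We now use standard inequalities from Boucheron, Lugosi and Massart (2013).

In (a), $\Phi_r$ and $\Psi_r$ are 1-Lipschitz functions of a standard Gaussian vector. A one-sided deviation of size $\lambda$ from the mean therefore has probability at most $e^{-\lambda^2/2}$, and (4.1) gives the upper bound. For the lower bound let $r$ attain $w$, and take $b=0$ on $\{\sigma\le r\}$ and $b=\infty$ elsewhere. Then $Z\ge\Psi_r$ and $\mathbb E\Psi_r=w$.

In (b), the Efron–Stein inequality bounds the variances of $\Phi_r$ and $\Psi_r$ by
$$2+2\,\mathbb E\sup_h\sigma(h)^{-2}\sum_ih(X_i)^2 .$$
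Symmetrization and contraction give
$$\mathbb E\sup_{\sigma(h)\le2^j}\Big|\sum_i\big(h(X_i)^2-\mathbb Eh(X_i)^2\big)\Big|\le4w\,2^j .$$
Summing over the shells $2^{j-1}\le\sigma(h)\le2^j$, $j\ge1$, shows that both variances are at most $4+32w$. Now apply Chebyshev's inequality to (4.1). ∎

## 5. Power investigations

We return to the line and show that the tests reject all points that are not close to a maximizing point. Let $\mathcal C_n$ be the confidence set obtained from Corollary 2.3 or from either part of Theorem 3.1. In the first case write $D=F-G$ and $S_n=n(F_n-G)$. In all cases $F$ is the distribution function of $X$.

Let $\theta$ maximize $D$ and put $\rho(x)=|F(x)-F(\theta)|$. Let $r_n$ be the smallest $r\ge1/n$ such that
$$D(\theta)-D(x)\ge\frac{\rho(x)}{\sqrt{nr}}\qquad\text{whenever }\rho(x)>r.\tag{5.1}$$
Clearly $r_n\le1$. If $D(\theta)-D(x)\ge c\rho(x)^\gamma$ with $c>0$ and $\gamma\ge1$, then $r_n=O(n^{-1/(2\gamma-1)})$. This gives $n^{-1}$ for the polygonal alternatives of Ferger (2022, Example 1), and $n^{-1/3}$ for a quadratic peak.

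**Theorem 5.1.** *There is a constant $C$, depending only on $z$ and $\kappa$, such that for all $n$, all distributions and all $\lambda\ge1$,*
$$\mathbb P\Big(\sup_{x\in\mathcal C_n}\rho(x)>\lambda r_n\Big)\le C\lambda^{-1/4}.$$

*Proof.* Let $N(x,x')$ be the number of observations in $(x\wedge x',x\vee x']$, and put $m(x)=S_n(\tau_n)-S_n(x)$. There is a constant $c$ with
$$m(x)\le c\big(1+\sqrt{N(x,\tau_n)}\big)\qquad\text{for all }x\in\mathcal C_n.\tag{5.2}$$
For Theorem 3.1 this is clear. For Corollary 2.3 use $K(p,q)\ge(p-q)^2/(2\min\{p,1-q\})$ for $0<q<p$. If $m(x)>2$, this gives $(m(x)-2)^2\le z^2(N(x,\tau_n)+m(x))$, and (5.2) follows.

Put $\nu(x)=S_n(x)-S_n(\theta)-n(D(x)-D(\theta))$. Symmetrization and Doob's inequality, applied on each side of $\theta$, yield
$$\mathbb E\sup_{\rho(x)\le r}\big(|\nu(x)|+\sqrt{N(\theta,x)}\big)\le10\sqrt{nr}.$$
Let $h(x)=1\vee\rho(x)/r_n$. Summing over $r=2^jr_n$ shows that
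$$\Gamma=\sup_x\frac{|\nu(x)|+\sqrt{N(\theta,x)}}{\sqrt{nr_n}\,h(x)^{3/4}}$$
has expectation bounded by an absolute constant. By (5.1),
$$m(x)\ge S_n(\theta)-S_n(x)\ge\sqrt{nr_n}\,\big(h(x)-1-\Gamma h(x)^{3/4}\big).$$
Let $h^*=\sup_{\mathcal C_n}h$. Since $\tau_n\in\mathcal C_n$ and $nr_n\ge1$, comparison with (5.2) gives
$$h^*\le1+c+(1+2c)\,\Gamma\,(h^*)^{3/4}.$$
Hence $(h^*)^{1/4}\le1+c+(1+2c)\Gamma$, and Markov's inequality completes the proof. ∎

The radius $r_n$ cannot be improved at any single monotone regression function, even by a procedure that needs to be valid only under monotonicity. This kind of local benchmark is due to Cai, Low and Xia (2013).

**Theorem 5.2.** *Consider the laws with $X$ uniform on $[0,1]$, $Y=\pm1$ and nonincreasing $\eta(x)=\mathbb E[Y\mid X=x]$. Suppose that under each of them $\mathcal C_n'$ covers each maximizing point of $D$ with probability at least $1-\alpha$. Then for each such law and $0<\delta\le1/4$,*
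$$\mathbb P(\operatorname{diam}\mathcal C_n'\ge\delta r_n)\ge1-2\alpha-2\sqrt\delta .$$

*Proof.* We may take $\theta\in[0,1]$. Put $r=r_n/2$. We claim that $|\eta|\le2/\sqrt{nr}$ on an interval in $[0,1]$ of length $r/2$ adjacent to $\theta$. For $r\le1/n$ this is trivial. Otherwise (5.1) fails for $r$ at some $x$. Then the mean of $|\eta|$ between $\theta$ and $x$ is less than $1/\sqrt{nr}$. Since $|\eta|$ increases away from $\theta$, the claim holds on the half of this interval next to $\theta$.

Replace $\eta$ by zero on the part of length $\delta r_n$ adjacent to $\theta$. The new function is nonincreasing, and both endpoints of that part maximize the new criterion. Under the new law, $\mathcal C_n'$ therefore contains both with probability at least $1-2\alpha$. The Kullback–Leibler divergence of the original sample law from the new one is at most $n\delta r_n\cdot4/(nr)=8\delta$. By Pinsker's inequality their total variation distance is at most $2\sqrt\delta$. ∎

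## Appendix

The first lemma uses the path-switching argument of Karlin and McGregor (1959).

**Lemma A.1.** *Let $0<s\le a$ and $y\in(0,1]\cap(s-a+\mathbb Z)$. Then $\ell_s(y,m)/\ell_a(1,m)$ is nonincreasing in $m\in(\mathbb Z-a)\cap(0,\infty)$.*

*Proof.* By the Markov property,
$$\ell_a(1,m)=\sum_{y'}\ell_{a-s}(1,y')\,\ell_s(y',m).$$
The sum runs over the positive elements of $s-a+\mathbb Z$, that is, over $y'\in y+\mathbb N_0$. It therefore suffices to show that for $m<m'$,
$$\ell_s(y,m')\,\ell_s(y',m)\le\ell_s(y,m)\,\ell_s(y',m').$$
Run two independent copies of the process in (2.2) from $y$ and $y'$. Their difference is integer-valued and has unit jumps. If they end at $m'$ and $m$ respectively, they must have met. Exchanging the paths after the first meeting preserves their joint law and their positivity, and it exchanges their endpoints. ∎

**Lemma A.2.** *Let $h_k(a)=(k-a)a^{k-1}/k!$ and $c_k=f_k/h_k$. Then $c_{k+1}\le c_k$ on $(0,k)$.*

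*Proof.* We show at the same time, by induction, that $c_k$ is nondecreasing on $(0,k)$. This holds for $c_1(a)=1/(1-a)$. Since $h_{k+1}'=h_k$ and $h_{k+1}(0)=0$,
$$c_{k+1}(a)=\int_0^ac_kh_k\Big/\int_0^ah_k\qquad\text{for }0<a\le k.$$
This is a weighted average of the nondecreasing function $c_k$ over $(0,a)$. So it is nondecreasing in $a$, and at most $c_k(a)$ for $a<k$. On $[k,k+1)$, the function $f_{k+1}$ is constant and $h_{k+1}$ decreases, so $c_{k+1}$ increases there too. ∎

**Lemma A.3.** *If $R$ has the weights (2.5), then $2nK((R-2)/n,q)$ is stochastically smaller than $\chi^2_3$.*

*Proof.* Put $a=nq$ and $b=n-a$, and let $w(m)$ be the weight of $R-a=m$. Then
$$\frac{w(m+1)}{w(m)}=\omega(m):=\Big(1+\frac1m\Big)^2\frac{a}{a+m+1}\cdot\frac{b-m}{b},$$
and $\omega$ is decreasing on $(0,b]$.

For $0\le x<b$ let $\phi(x)=nK(q+x/n,q)$. Then
$$\phi'(x)=\log\frac{a+x}{a}-\log\frac{b-x}{b},\qquad\phi''(x)=\frac1{a+x}+\frac1{b-x}.$$
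Define $\xi$ by $2\phi(\xi)=\chi_3^2$, with $\xi=\infty$ if there is no solution. On $(0,b)$ it has a density $\psi$ proportional to $\sqrt\phi\,\phi'e^{-\phi}$.

For each $v\in[0,1]$ the function $(a+x)\phi''(vx)$ increases in $x$. Integrating against $dv$ and $(1-v)\,dv$ shows that $(a+x)\phi'(x)/x$ and $(a+x)\phi(x)/x^2$ increase. Let $0<x<b-1$ and $A=a+x$. By concavity and monotonicity of the logarithm,
$$\phi(x+1)-\phi(x)\le\log\frac{A+1/2}{a}-\log\frac{b-x-1}{b}.$$
Together these facts give
$$\frac{\psi(x+1)}{\psi(x)}\ge\Big(1+\frac1x\Big)^2\Big(\frac A{A+1}\Big)^{3/2}\frac a{A+1/2}\cdot\frac{b-x-1}b .$$
The right side, divided by $\omega(x+1)$, equals
$$\Big(\frac{(x+1)^2}{x(x+2)}\Big)^2\Big(\frac A{A+1}\Big)^{3/2}\frac{A+2}{A+1/2}\ \ge\ \frac{(A+1)^{5/2}}{A^{1/2}(A+2)(A+1/2)}\ \ge\ 1.$$
In the first inequality we replaced $x$ by $A\ge x$. The second is the inequality between arithmetic and geometric means with weights $\frac15,\frac25,\frac25$.

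Put $p(m)=\mathbb P(m-2<\xi\le m-1)$. For $0<x\le m-1$ and $m+1\le b$ we have shown that $\psi(x+1)\ge\omega(m)\psi(x)$. Hence $p(m+1)\ge\omega(m)p(m)$, so $p/w$ is nondecreasing on the support of $w$. For every $m>2$ in this support it follows that
$$\mathbb P(R-a\ge m)\le\mathbb P(\xi>m-2\mid\xi\le b-1)\le\mathbb P(\xi>m-2)=\mathbb P\big(\chi_3^2>2\phi(m-2)\big).$$
The statistic equals $2\phi((R-a-2)^+)$, so this proves the lemma. ∎

The last lemma is a uniform, self-normalized version of the Rayleigh limit for walks conditioned to stay positive. For that limit see Iglehart (1974) and Denisov, Sakhanenko and Wachtel (2018).

**Lemma A.4.** *Let $\xi_1,\dots,\xi_k$ be independent and centred with $|\xi_i|\le1$, and let $0<y\le1$. Put $Z_j=y+\xi_1+\dots+\xi_j$ and $T=\inf\{j:Z_j\le0\}$. There is an absolute constant $C$ such that for $z\ge0$ and $\kappa\ge1$,*
$$\mathbb P\Big(Z_k>z\big(\textstyle\sum_i\xi_i^2\big)^{1/2}+\kappa\ \Big|\ T>k\Big)\le e^{-z^2/2}+C\kappa^{-1/5}.$$

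*Proof.* Write $\sigma_j^2=\mathbb E\xi_j^2$, $v_j=\sum_{i\le j}\sigma_i^2$ and $v=v_k$. Put
$$\bar v=\mathbb Ev_{T\wedge k}=\sum_j\sigma_j^2\,\mathbb P(T\ge j),\qquad\beta_p=\mathbb E[Z_k^p;T>k],\qquad\beta=\beta_1 .$$

*Step 1: moments.* Optional stopping gives $\beta=y+\mathbb E[|Z_T|;T\le k]$, and hence $\mathbb E[Z_j;T>j]\le\beta$ for $j\le k$. Since $|Z_T|\le1$, optional stopping for $Z_j^2-v_j$ gives $|\beta_2-\bar v|\le\beta$.

For $x>0$, Taylor's formula yields $\mathbb E((x+\xi_j)^+)^3\le x^3+(3x+1)\sigma_j^2$. Therefore $\beta_3\le\beta+3v\beta+\bar v$, and
$$\beta_2^2\le\beta\beta_3\le\beta(2\beta+3v\beta+\beta_2).$$
It follows that $\beta_2\le(2+2\sqrt v)\beta$. Thus
$$\bar v\le(3+2\sqrt v)\beta,\qquad\mathbb P(T>k)\ge\frac{\beta^2}{\beta_2}\ge\frac{\beta}{2+2\sqrt v}.\tag{A.1}$$
By Markov's inequality, $\mathbb P(Z_k>\kappa\mid T>k)\le(2+2\sqrt v)/\kappa$. This settles the case $v\le\kappa^{8/5}$. From now on $\delta:=v^{-1/8}<\kappa^{-1/5}$. By enlarging $C$ we may assume that $\delta$ is small.

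*Step 2: Lindeberg's method.* Let $f$ be odd, bounded and smooth, with $|f'''|\le L$. For a standard normal $\mathcal N$ put
$$g_j(x)=\mathbb Ef\big((x+\sqrt{v-v_j}\,\mathcal N)/\sqrt v\big).$$
Taylor's formula gives $|\mathbb Eg_j(x+\xi_j)-g_{j-1}(x)|\le L\sigma_j^2v^{-3/2}$. Hence
$$|\mathbb Eg_{T\wedge k}(Z_{T\wedge k})-g_0(y)|\le L\bar v\,v^{-3/2}.$$
Each $g_j$ is odd, and $|g_j'(0)-g_0'(0)|\le Lv_jv^{-3/2}$. So for $|x|\le1$,
$$|g_j(x)-g_0'(0)x|\le L(1+v_j)|x|\,v^{-3/2}.$$
Apply this to $g_0(y)$ and to $g_T(Z_T)$. The result is
$$\mathbb E[f(Z_k/\sqrt v);T>k]=\beta g_0'(0)+O\big(L(\beta+\bar v)v^{-3/2}\big).$$
Since $g_0'(0)=v^{-1/2}\,\mathbb E[\mathcal Nf(\mathcal N)]$, we obtain from (A.1)
$$\mathbb E[f(Z_k/\sqrt v);T>k]=\beta\sqrt{\frac2{\pi v}}\Big(\int_0^\infty f(x)\,xe^{-x^2/2}dx+O(Lv^{-1/2})\Big).$$

For $z'\ge\delta$ let $f$ vanish on $[0,z'-\delta]$, increase to 1 at $z'$ and stay equal to 1 afterwards. This is possible with $L=O(\delta^{-3})$, and then $Lv^{-1/2}=O(\delta)$. The formula gives an upper bound for $\mathbb P(Z_k>z'\sqrt v,\ T>k)$. With $z'=\delta$ it also gives a lower bound for $\mathbb P(T>k)$. Dividing, we get
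$$\mathbb P(Z_k>z'\sqrt v\mid T>k)\le e^{-z'^2/2}+O(\delta).\tag{A.2}$$
For $0\le z'<\delta$ this bound is trivial.

*Step 3: self-normalization.* The martingale $\sum_j(\xi_j^2-\sigma_j^2)$, stopped at $T\wedge k$, has variance at most $\bar v$. By Chebyshev's inequality and (A.1),
$$\mathbb P\Big(\sum_i\xi_i^2<(1-\delta)v\ \Big|\ T>k\Big)=O(\delta^{-2}v^{-1})=O(\delta).$$
Finally use (A.2) with $z'=z\sqrt{1-\delta}$, and note that $e^{-z'^2/2}\le e^{-z^2/2}+O(\delta)$ uniformly in $z$. ∎

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* **139**.

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Ann. Statist.* **35**.

Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29**.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47**.

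Birnbaum, Z. W. and Pyke, R. (1958). On some distributions related to the statistic $D_n^+$. *Ann. Math. Statist.* **29**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* **88**.

Deng, H., Han, Q. and Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49**.

Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* **46**.

Dümbgen, L. and Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions. *Ann. Statist.* **51**.

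Ferger, D. (2018). On the supremum of a Brownian bridge standardized by its maximizing point with applications to statistics. *Statist. Probab. Lett.* **134**.

Ferger, D. (2022). Exact and asymptotic goodness-of-fit tests based on the maximum and its location of the empirical process. arXiv:2207.07947.

Iglehart, D. L. (1974). Functional central limit theorems for random walks conditioned to stay positive. *Ann. Probab.* **2**.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7**.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* **9**.

Kim, I. and Ramdas, A. (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**.

Pitman, J. and Yor, M. (1996). Decomposition at the maximum for excursions and bridges of one-dimensional diffusions. In *Itô's Stochastic Calculus and Probability Theory*. Springer.

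Rosen, A. M. and Ura, T. (2019). Finite sample inference for the maximum score estimand. arXiv:1903.01511.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* **139**.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Worsley, K. J. (1986). Confidence regions and tests for a change-point in a sequence of exponential family random variables. *Biometrika* **73**.
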